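# TUMBLEWEED SIMULATES ALTERNATING TIME IN LINEAR AREA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bahack proved that generalized Tumbleweed, in which any arrangement of stones may be given as input, is PSPACE-complete. His reduction embeds a formula game with $m$ clauses in a board of $O(m^8)$ cells.

We embed $t$ steps of any fixed alternating Turing machine in $O(t)$ cells. The board has no gray stones and no empty cells, and the winner can take 99% of it. For Bahack's formula game this gives $O(m\log m)$ cells. Unless P = PSPACE, the bound $O(t)$ cannot be lowered to $o(t/\log t)$.

Exhaustive search solves a board of side $k$ in time $2^{O(k^2)}$. Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent 2 is optimal, even when one of the players is promised such a landslide.

Combinatorial Games, Alternation, Linear-Size Reductions, Hardness of Approximation, Tumbleweed.

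## 1. Introduction

Tumbleweed is a territorial game designed by Mike Zapawa in 2020. The only published study of its complexity that we know of is Bahack's [1], which reduces Schaefer's game on positive 4-CNF formulas [12] to it. That reduction keeps the players in a tight race by threatening them with large private territories, and it uses $O(m^8)$ cells for $m$ clauses. Even if Schaefer's game needs time $2^{\Omega(m)}$, this gives a lower bound of only $2^{\Omega(k^{1/4})}$ for boards of side $k$. The obvious upper bound is $2^{O(k^2)}$.

We show that a board can carry a constant amount of alternating computation per cell (Theorem 11). Unless P = PSPACE, this is optimal up to one logarithmic factor. Under the Satisfiability Hypothesis, it raises the exponent of $k$ from $1/4$ to any constant below 2. Our configurations have no gray stones, as requested in [1, §5.3]. As in [1], they need not be reachable from the opening setup.

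In §2 we recall the rules and describe play on a full board.

In §3 we turn an alternating machine into a game of claiming coupons, whose referee is a circuit of linear area.

In §4 we turn the referee into a race course, place the course on the board, and prove the results.

In §5 we discuss the technique and the questions that remain.

## 2. Tumbleweed on a Full Board

### 2.1. The Rules

We use the rules as stated in [1]. The board of **size** $k$ is a regular hexagon of $N=3k^2-3k+1$ hexagonal cells. A cell is empty or holds a red, white or gray stone of **strength** between 1 and 6. In each of its six directions, a cell **sees** the nearest stone, if there is one.

Red (he) and White (she) alternate. A player either passes, or chooses a cell that sees $s\ge1$ stones of the player's color and puts there a stone of that color and of strength $s$. If the cell is occupied, the old stone must have strength less than $s$, and it is removed. Two consecutive passes end the game. The player with more stones wins.

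**Fact 1.** *A game lasts at most $12N+2$ moves.*

Indeed, each placement increases the strength at its cell, so there are at most $6N$ placements.

### 2.2. The Decision Problem and Landslides

$WGTC$ is the set of configurations in which Red is to move and can force a win. A configuration is encoded cell by cell. For $0<\varepsilon<1/2$, it is an **$\varepsilon$-landslide** for a player who can force ending the game with at least $(1-\varepsilon)N$ stones.

### 2.3. Walls and Live Cells

A configuration is **full** if every cell holds a red or a white stone. Each cell then sees exactly its neighbors, throughout the game.

In our configurations a cell is either a **wall**, which has strength 6 and never changes, or **live**. Live cells are never on the rim of the board. The **owner** of a live cell is the player of its initial color, and the other player is its **attacker**. Its **links** are the neighbors, walls included, that initially have its color. Its other neighbors are its **supports**.

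Every live cell has $d\in\{1,2,3\}$ links and a **threshold** $\theta\le\min(d,2)$, and its initial strength is
$$5-d+\theta .$$
The cell **falls** when the attacker first plays on it. A white live cell with $d=3$ and $\theta=0$ is a **coupon**. No red cell will have these parameters.

*Claim* 2. Let $v$ be a live cell.

(a) Suppose that the supports of $v$ have kept their color. The owner cannot play on $v$, unless $v$ is a coupon on which nobody has played. If nobody has played on $v$, the attacker can do so exactly when at least $\theta$ links have changed color.

(b) If $\theta=1$, then $v$ can fall only at a moment when more of its links than of its supports differ from their initial color.

*Proof.* In (a), $v$ sees at most $d$ stones of the owner. We have $d\le 5-d+\theta$ except for coupons, and after any move on $v$ its strength is at least $3\ge d$. In general, if $a$ links and $b$ supports have changed color, then $v$ sees $6-d+a-b$ stones of the attacker. This exceeds the initial strength exactly when $a-b\ge\theta$. Strengths never decrease, so both parts follow. □

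## 3. The Coupon Game

### 3.1. Coupons and Grid Circuits

Let $f$ be a Boolean function on the subsets of a set of $n$ coupons, with $n$ even. In the **coupon game** on $f$ the players alternate, Red first. A turn consists of claiming a free coupon or skipping. Once all coupons are claimed, Red wins if his set $X$ has $f(X)=1$, and White wins otherwise. A strategy is **eager** if it never skips while a coupon is free.

A **grid circuit** of side $s$ is a circuit of NAND gates with one output, drawn on $s\times s$ square tiles. A tile is blank, or holds one input, constant, gate, fork or output, or a straight or bent wire, or two crossing wires. Wires pass between tiles at the midpoints of their sides. Each input occurs once.

Fix an alternating multitape Turing machine $M$ [3]. An **instance** is a pair $(x,t)$ with $t\ge\max(|x|,1)$, such that every branch of $M$ on $x$ halts within $t$ steps. Implied constants may depend on $M$.

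*Claim* 3. From an instance $(x,t)$ one can compute, in time polynomial in $t$, a grid circuit of side $O(\sqrt t)$ for a function $f$ with the following property. If $M$ accepts $x$, Red has an eager winning strategy in the coupon game on $f$. Otherwise White has one.

The proof occupies the rest of this section.

### 3.2. A Formula with a Short Challenge

We guess a transcript and use alternation to spot-check it. This is a classical idea; compare Paul, Prauss and Reischuk [11].

At the cost of a constant factor in $t$, assume that $t$ is a power of 4, that each configuration has two possibly equal successors, and that halting configurations repeat forever. There are $\kappa$ tapes, all heads start at position 0, and $x$ is written on the first tape from position 0.

For each step $0\le\tau<t$ introduce two bits $a_\tau,b_\tau$ and a string $r_\tau$ of constant length. Every value of $r_\tau$ is read as a state and a list of scanned symbols. The successor is selected by $a_\tau$ if that state is existential, and by $b_\tau$ otherwise. Thus the **letter** $(a_\tau,b_\tau,r_\tau)$ determines a next state, written symbols and head moves. Let $\mathrm{pos}_j(\tau)$ be the sum of the moves of head $j$ in the letters before $\tau$. Consider
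$$\exists a_0\forall b_0\exists r_0\cdots\exists a_{t-1}\forall b_{t-1}\exists r_{t-1}\ \ \forall\tau\ \exists\sigma_1\ldots\sigma_\kappa\ \forall\pi\ \ \psi, \tag{3.1}$$
where $\tau,\sigma_j,\pi$ are numbers of $\log_2t$ bits.

The predicate $\psi$ makes three checks on states. If $\tau=0$, the state at $\tau$ is initial. If $\pi=\tau+1$, the state at $\pi$ is the next state of letter $\tau$. If $\tau=t-1$, that next state is accepting. In addition, $\psi$ requires one of the following for each tape $j$.

1. We have $\sigma_j<\tau$ and $\mathrm{pos}_j(\sigma_j)=\mathrm{pos}_j(\tau)$. The symbol scanned at $\tau$ is the one written at $\sigma_j$. If $\sigma_j<\pi<\tau$, then $\mathrm{pos}_j(\pi)\ne\mathrm{pos}_j(\tau)$.
2. We have $\sigma_j=\tau$. The symbol scanned at $\tau$ is the initial content of position $\mathrm{pos}_j(\tau)$. If $\pi<\tau$, then $\mathrm{pos}_j(\pi)\ne\mathrm{pos}_j(\tau)$.

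The part of (3.1) beginning with $\forall\tau$ says that the states follow one another correctly and end in acceptance, and that each scanned symbol is the one last left at its position. By induction on $\tau$, this holds exactly when the letters record the run selected by the bits $a,b$ and that run accepts. The correct record $r_\tau$ depends only on earlier bits. Hence (3.1) is true exactly when $M$ accepts $x$.

The variables form $t$ groups of constant size and a last group of size $O(\log t)$. Pad each group with dummy bits so that its quantifiers read $\exists\forall\cdots\exists\forall$. Call the resulting bits $v_1,\dots,v_\nu$. In the usual evaluation game, Red **owns** the odd indices and White the even ones.

### 3.3. Enforcing the Order

Order-forcing devices for formula games go back to Schaefer [12]. Ours is simple because $f$ need not be monotone.

For each $i$ take three coupons, arranged in two **blocks**: a pair $\{p_i,p_i'\}$, followed by a singleton $\{q_i\}$. Blocks with smaller $i$ come first. Note that $n=3\nu$ is even. A pair is **irregular** if one player holds both of its coupons. The singleton $\{q_i\}$ is irregular if its holder does not own $i$.

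Define $f$ as follows. If some block is irregular, the holder of the first irregular block wins. Otherwise set $v_i=1$ exactly when Red holds $p_i$, and let $\psi$ decide.

Let $A$ be the winner of the evaluation game of (3.1), and $B$ the opponent. We describe an eager strategy for $A$. At the start of round $i$, exactly the blocks with smaller index have been claimed, and all of them are regular. The owner of $i$ is to move, and $A$ wins the remaining evaluation game. Whenever $A$ obtains the first irregular block, $A$ has won and claims the remaining coupons arbitrarily.

*Suppose $A$ owns $i$.* Then $A$ claims the coupon of the pair that gives $v_i$ a winning value. Unless $B$ claims its partner, $A$ does so and wins. Otherwise $A$ claims $q_i$, which ends the round.

*Suppose $B$ owns $i$ and opens in the pair.* Then $A$ claims the partner. Either $B$ claims $q_i$, which ends the round, or $A$ claims it and wins.

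*Suppose $B$ owns $i$ and does anything else.* Then $A$ claims $p_i$, and wins unless $B$ claims $p_i'$. If $q_i$ is still free, $A$ claims it and wins. If not, $B$ opened with $q_i$. The round has then ended regularly, with $A$ to move. The value of $v_i$ does no harm, since $B$ owns $i$.

If all rounds end regularly, $\psi$ decides in favor of $A$.

### 3.4. The Referee in Linear Area

Take a complete 4-ary tree with $t$ leaves. Leaf $\tau$ holds the inputs for the coupons of group $\tau$ and, as constants, symbol $\tau$ of the initial first tape. The root holds the inputs for the last group. A node of height $h$ represents an interval of $4^h$ steps. From the answers of its children it computes:

* the holder of the first irregular block in its interval, if there is one;
* the total displacement of each head over its interval;
* for each of $\kappa+3$ queries, given as offsets of $2h$ bits, the letter and the initial symbol at that offset, and the displacement of each head before it.

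To answer a query, the node sends the low $2h-2$ bits to all four children. It uses the top two bits to select one answer, and adds the total displacements of the earlier children. The root asks about $\tau,\sigma_1,\dots,\sigma_\kappa,\pi$ and $\mathrm{pos}_1(\tau)$, treating a negative position as blank, and then evaluates $f$. Only selection, addition and comparison are involved, so each node needs $O(h+1)$ gates, forks and wires.

We draw this circuit by the recursive method used for trees in VLSI [6, 14]. Suppose a subtree of height $h-1$ fits in a square of side $s_{h-1}$, with its external wires leaving through the top. Arrange four such squares in two rows. Put the parent's own components beside the upper row, with all their terminals led upward. Give each of the $O(h+1)$ wires a private horizontal track above each row, and a private vertical track at the left. These tracks join any terminal to another terminal or to the top, and different wires meet only in crossings. Therefore $s_h\le2s_{h-1}+O(h+1)$, and
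$$s_h/2^h\le s_0+\sum_{i\ge1}O(i+1)/2^i=O(1).$$
The whole circuit has side $O(\sqrt t)$. This proves claim 3. □

## 4. The Linear-Size Reduction

### 4.1. Upper Bounds

*Claim* 4. $WGTC$ is decidable in deterministic time $2^{O(N)}$, and in alternating time $O(N\log N)$.

*Proof.* A state consists of the board, the player to move, and whether the last move was a pass. There are at most $4\cdot19^N$ unfinished states and play is acyclic, so backward induction gives the first bound.

For the second, alternately guess $12N+2$ moves. Each is a pass, or a cell together with a strength. Red wins if the first illegal move before the end of the game is White's, or if there is none and he has more stones at the end. This statement has a constant number of quantifiers over positions in the list. To obtain the board at a given time, guess it, and check a universally chosen cell against the input and the list. Given the board, legality and the score are checked by a constant number of scans with binary counters. Each stage takes time $O(N\log N)$. □

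### 4.2. Schematic Description

Our configuration has four sets of live cells.

The **course** consists of white stones and contains the coupons. Red must capture his way through it to a cell $\rho$. The number of moves he needs depends on the set $X$ of coupons he obtains and on $f(X)$.

The **clock** is a path of red stones, which White captures one by one until she reaches a cell $\omega$.

Two interlocking **prizes**, one white and one red, fill almost all of the board. They begin at $\rho$ and $\omega$ respectively. These two cells support each other, so the fall of either one protects the other for good. The winner of the race then keeps one prize and captures the other.

Letting a small construction decide a large territory is a familiar device; see [8] for Go and [4] for Tetris. The use of a race in Tumbleweed is due to Bahack [1].

### 4.3. The Course as a Network

A **network** is an acyclic directed plane graph of maximum degree 3. We call its vertices **gates** and its edges **wires**. A gate is a **source** (no incoming wire and one outgoing), a **relay** (one incoming wire), or an AND or OR gate (two incoming wires). Some sources are coupons and the others are **free**. One relay without outgoing wires is the **target**.

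A **route** for a set $X$ of coupons is a subgraph that contains the target and no coupon outside $X$. With each of its AND gates it contains both incoming wires. With each of its other gates, except sources, it contains at least one. For a positive integer $\Lambda$, to be fixed in §4.4, the **cost** of a route is its number of gates plus $\Lambda$ times its number of wires. Put $u=\Lambda+1$.

A plane graph drawn on tiles is **$b$-bounded** if each tile contains at most $b$ vertices, each tile side is crossed at most $b$ times, and each edge makes at most $b$ such crossings.

*Claim* 5. There is an absolute constant $b$ with the following property. From a grid circuit of side $s$ for $f$, one can compute in polynomial time a $b$-bounded network on the same tiles, with the inputs as its coupons and the target on the right side of the square. Given $\Lambda$, one can also compute a number $C_0>n$ such that, for every $X$ and for $w=n-|X|$:

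(a) if $f(X)=1$, some route for $X$ contains all of $X$ and costs exactly $C_0+uw$;

(b) if $f(X)=0$, every route for $X$ costs at least $C_0+u(w+1)$.

For fixed $\Lambda$ we have $C_0=O(s^2)$.

*Proof.* We use the planar crossover for circuits [5] and cycles of alternating literals as in [7]. We separate the two signs by a curve, as in planar monotone 3-SAT [2].

***A planar formula.*** With $c=\mathrm{NAND}(y,z)$, the expression $\mathrm{NAND}(\mathrm{NAND}(y,c),\mathrm{NAND}(c,z))$ is a planar circuit for $y\oplus z$. Replace each crossing, inside its tile, by the planar circuit computing $y\oplus(y\oplus z)$ and $(y\oplus z)\oplus z$.

Give a variable to each tree of wires and forks. Replace each gate $c=\mathrm{NAND}(y,z)$ by the clauses
$$(y\vee c),\qquad(z\vee c),\qquad(\neg y\vee\neg z\vee\neg c).$$
The long clause is drawn at the gate and each short one between its two trees, so nothing crosses. Add unit clauses that fix the constants and make the output true. The resulting formula $\phi$ is satisfiable with the inputs set according to $X$ exactly when $f(X)=1$.

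Thicken the trees into disjoint closed discs. Each clause is a point outside the discs, joined to their boundaries by at most three short **legs**. A leg is positive or negative according to its literal.

***A curve through the clauses.*** We draw a directed simple curve $\Gamma$ that starts on the boundary of the square, visits the tiles in serpentine order, and ends on the right side. In each tile it does the following.

* It passes through every clause point, with the positive legs on its left and the negative legs on its right. It meets the legs nowhere else.
* It crosses every connected piece of a disc boundary in that tile. It meets these boundaries only in finitely many transversal crossings.

Such a curve exists. Choose disjoint small round windows, one around each clause and its legs, and one on each boundary piece. Prescribe a suitable directed chord in each window. This is possible at a clause because, among at most three legs, the positive ones are consecutive. Then join the chords in any order. At each stage, the curve drawn so far and its windows form a simply connected set meeting the tile boundary only at the entry point. Thus the next window, and finally the exit, can still be reached. We fix one picture for each kind of tile and each choice of entry and exit.

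The curve $\Gamma$ separates the square into a left part and a right part. It cuts each disc boundary into an even number of **arcs**, which lie alternately on the left and on the right. Call the former positive and the latter negative. Every leg ends on an arc of its own sign. Every arc meets at most two tiles.

The **checkpoints** are the clause points and the crossings of $\Gamma$ with disc boundaries. A clause point is **attached** to the arcs on which its legs end. A crossing is attached to the two arcs that meet there. Around each disc, call every second crossing **main**. Each arc then has exactly one main end.

***The gates.*** Replace each arc by a **trunk**, which is a directed path from a source, through relays, toward the main end. For each attachment of the arc, a **tap** leaves the trunk and runs to the checkpoint. The tap for the main end leaves the last gate of the trunk. The other taps leave distinct inner gates, in their order along the arc.

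For each input $y$, select one main crossing of its disc. The source of the positive trunk at that crossing is the coupon $y$, and the negative trunk there is called **long**. All other sources are free. Long trunks have $H+1$ wires and all others have $H$, where $H$ is a constant large enough to accommodate the taps.

Along $\Gamma$ runs a chain from a free source to the target. At a checkpoint, the taps arriving from one side are merged by OR gates, and the result enters an AND gate together with the chain. If taps arrive from both sides, the chain forks at a relay, each branch enters the AND gate on its side, and an OR gate reunites the two results. Insert relays so that each tap reaches its AND gate after exactly three wires. The network is plane, acyclic and $b$-bounded for an absolute constant $b$.

***The cost.*** An inclusion-minimal route uses one incoming wire at each of its OR gates. Tracing back from the target, it therefore runs through the whole chain and uses exactly one tap at each checkpoint. Its cost outside the trunks is a number $C'$ that does not depend on these choices. On each trunk it uses the initial segment ending at the last tap chosen there, if any. Let $m_0$ be the number of main crossings, and put
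$$C_0=C'+m_0(1+uH).$$

If $f(X)=1$, take a satisfying assignment of $\phi$ that extends $X$. Use the positive trunks of the true variables and the negative trunks of the false ones. Each checkpoint is attached to one of them. They include all coupons in $X$, no other coupon, and exactly $w$ long trunks. This gives (a).

For (b), take a minimal route for $X$. At each main crossing it contains one of the two trunks in full. For each of the $w$ coupons outside $X$, it must contain the long trunk. This already accounts for a cost of $C_0+uw$. Using any part of an additional trunk, or using a long trunk in place of a coupon of $X$, adds at least $u$.

Suppose the cost is below $C_0+u(w+1)$. Then exactly half of the arcs of each disc are used, and they cover all of its crossings. So they alternate around the disc and have a common sign, which we take as the value of the variable. This assignment agrees with $X$ on the inputs. It satisfies every clause, because a tap is used at every clause point. Hence $f(X)=1$. □

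### 4.4. Drawing the Course

Cells have coordinates $(i,j)$, where $j$ is the row. The six steps between neighbors are $E=(1,0)$, $NE=(0,1)$, $NW=(-1,1)$ and their opposites $W$, $SW$, $SE$.

*Claim* 6. For each $b$ there is a constant $\mu\ge2$ with the following property. Let $G$ be a $b$-bounded plane graph of maximum degree 3 on $s\times s$ tiles, possibly with parallel edges. After each edge is replaced by a path of exactly $\mu$ steps, $G$ can be realized as an induced subgraph of the cell adjacency graph in a rhombus of side $O(s)$. A vertex of degree one on the right side of the square stays on the right side. The realization is computable in polynomial time.

*Proof.* Shear the tiles into rhombi, and slide the points where edges cross their sides to standard positions. Topologically, only finitely many tile contents occur. Redraw each with segments in the lattice directions, so that segments meet at angles of $120^\circ$ and cross the tile sides without bending. To do this, put a small Y at each vertex of degree three and follow each edge in a sufficiently fine honeycomb.

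Magnify the drawing by a large integer $q$. Disjoint segments are now at distance $\Omega(q)$, and an angle of $120^\circ$ creates no extra adjacency. Hence the drawing is induced. Every edge has length at most $cq$, for an integer $c$ depending only on $b$. Every edge also has a straight part with a private empty neighborhood of radius $\Omega(q)$.

Say that this part runs east. Replacing two steps by $NE,E,SE$ adds one to the length. For $h\ge2$, replacing three steps by
$$NE^{\,h},\ E,\ SE,\ SW^{\,h-2},\ SE$$
adds $2h-2$. Both replacements keep the path induced. There is room for $\Omega(q)$ separated detours of height up to $\Omega(q)$, so we can add any amount from 0 to $\Omega(q^2)$. For a large enough constant $q$, every edge can be brought to length $\mu=cq$. □

Captures have no preferred direction, so we replace each wire of the network by a **valve**. A valve from gate $g$ to gate $g'$ has two new vertices, a **split** and a **join**. It has one edge from $g$ to the split, two parallel edges from the split to the join, and one edge from the join to $g'$. We also attach two pendant edges, called **stubs**, to each coupon.

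Apply claim 6 to this graph, and color the resulting cells white. Sources get threshold 0. Joins and AND gates get threshold 2. All other cells get threshold 1. The cells with $d=3$ and $\theta=0$ are then exactly the coupons. Each wire occupies $\Lambda=4(\mu-1)+2$ cells, so the cost of a route equals its number of cells.

### 4.5. The Board

Put the origin in the middle of a row at height $\Theta(\sqrt t)$ above the bottom of the board. We take $k\ge C\sqrt t$, with $C$ large enough that row 5 is below the middle row and that the parts described below fit inside the rim. In the rows $j\le3$, every cell not mentioned below is a wall, red if $i\le0$ and white if $i\ge1$.

***The finish.*** The white prize begins with the cells
$$\rho=(0,0),\quad(0,1),\quad(-1,2).$$
It continues west to the second cell of row 2, and then to the second cell of row 3. The red prize begins with
$$\omega=(1,-1),\quad(1,0),\quad(2,0),\quad(2,1),\quad(2,2).$$
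It continues east to the next-to-last cell of row 2, and then to the next-to-last cell of row 3.

```
j= 3    . . . . . o o o
j= 2   W W W W . o R R
j= 1    . . . W o R o o
j= 0   w w w ρ R R o o
j=-1    . . . ω o o o o
j=-2   . . . o r r r r
j=-3    . . o o o o o o
```

Figure 4.1. The finish. Dots are red walls and `o` marks white walls. `W` and `R` are the white and red prizes, `w` is the end of the course, and `r` is the end of the clock.

***The prizes.*** In each row $j\ge4$, the first cell is a red wall and the last is a white wall. The second cell is white and the next-to-last is red; these cells form the two **spines**. The remaining, **inner** cells are white if $j$ is even and red if $j$ is odd. The inner cells of row 4 and of the middle row are walls, and so is the whole top row. All other spine and inner cells are live and belong to the prize of their color. Every prize cell has threshold 1. Each prize is connected.

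We check that every prize cell has at most three links. Cell number $a$ of a row touches cells $a$ and $a+1$ of an adjacent longer row, and cells $a-1$ and $a$ of an adjacent shorter row.

* A cell of the left spine has the second cells of the adjacent rows as links. Its only other possible links are the third cells of its own row and of an adjacent longer row. These have opposite colors. The right spine is symmetric.
* An inner cell has at most two links in its own row. Any other link is a spine cell of a shorter row, and only the middle row has two shorter adjacent rows.
* Each of the two prize cells in row 3 has one link in row 2 and at most two in row 4. The lower prize cells have two links each, except that $(0,1)$ and $\omega$ also have a wall as a link.

***The course.*** Place the rhombus of §4.4 in the region $i\le-1$, $j\le0$. Join the target to $\rho$ by an induced white path, the **lead**, which runs east, then north-east to row 0, then east. Its cells have threshold 1. Let $\ell=O(\sqrt t)$ be its number of cells, counting $\rho$ but not the target. Put $C_1=C_0+\ell$.

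***The clock.*** The clock is an induced red path with
$$T=C_1+(u-1)\,n/2$$
cells, the last of which is $\omega$. The others wind through the region $i\ge2$, $j\le-2$ and end at $(2,-2)$. The first cell has threshold 0 and the rest have threshold 1. Since $T=O(t)$, a serpentine using every second row fits in a rhombus of side $O(\sqrt t)$.

Apart from $\rho$ and $\omega$, all supports of course and clock cells are walls. All supports of prize cells are walls or cells of the other prize. The only prize cells with a live link outside their prize are $\rho$ and $\omega$. Only $O(k\sqrt t)$ cells lie outside the prizes.

### 4.6. Correctness Claims

The **race** lasts until $\rho$ or $\omega$ falls. Red wins it in the first case, and White in the second.

*Claim* 7. No other prize cell falls during the race. Hence claim 2(a) applies to every live cell during the race.

*Proof.* The first such cell to fall would have no changed link, contradicting claim 2(b). Every support is a wall or a prize cell. □

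*Claim* 8. The winner of the race can end the game holding both prizes.

*Proof.* Suppose that $\rho$ falls first. Its strength rises from 4 to at least 5, and it touches two red walls, so it stays red forever. Consider the first cell of the red prize to fall afterwards. If it is not $\omega$, it has no changed link. If it is $\omega$, it has at most one changed link, and its support $\rho$ has changed too. Both cases contradict claim 2(b), so the red prize stays red.

Consequently all supports of the white prize stay red. That prize is connected and has threshold 1 throughout. By claim 2(a), Red can capture it cell by cell without passing, and White can never play on it.

If $\omega$ falls first, its strength rises from 3 to at least 4. It touches two white walls, so it stays white forever. The rest of the argument is symmetric. □

By claim 2(a), each coupon is played on at most once during the race. We say that the player who does so **claims** it.

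*Claim* 9. During the race, either player can claim any unclaimed coupon. Suppose all coupons have been claimed and Red holds $X$. If $\rho$ then falls, so have all cells of the lead and of some route for $X$. Conversely, Red can capture the remaining cells of any route for $X$, and then the lead, at one cell per turn for as long as the race lasts.

*Proof.* For a wire leaving a gate $g$, let $U$ be the set of its cells up to and including the join. The only links leaving $U$ are $g$ and one neighbor of the join. The join has threshold 2, so it cannot be the first cell of $U$ to fall. Hence no cell of $U$ falls before $g$. Similarly, no cell of a stub falls before its coupon.

An unclaimed coupon therefore has strength 2 and sees three stones of each color, so either player can claim it. If White does, its strength becomes 3. It could then fall only after one of its links, so it never falls.

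Suppose that $\rho$ falls. A cell with two links and threshold 1 that falls before one link must fall after the other. Tracing back from $\rho$, the whole lead has fallen, and the target fell before it. Thus every fallen gate met its threshold using only the last cells of incoming wires.

Consider a wire whose last cell fell before its head gate. Tracing back in the same way, its join fell before the cell following it, and hence after the last cells of both parallel paths. Its split fell before the first cells of both paths, and hence after its third link. Continuing, we see that the entire wire and its tail gate have fallen. The fallen gates, with all such wires entering them, form a route for $X$.

For the converse, Red captures the cells in topological order. By claim 2(a), White cannot interfere. □

*Claim* 10. A player with an eager winning strategy in the coupon game on $f$ can win the race.

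*Proof.* The player follows that strategy, and treats every opposing move that claims no coupon as a skip. All coupons are claimed within $n$ turns of that player. The race cannot end sooner, since Red needs at least $C_1>n$ moves and White at least $T>n$. Let Red hold $X$ and let White hold $w$ coupons. Red cannot play on the clock, and its cells can fall only in order. So White needs at least $T+w$ turns in all, and this many suffice if she wastes none.

Suppose the player is Red. He moves first and is eager, so $w\le n/2$. Also $f(X)=1$. By claims 5(a) and 9, he can capture $\rho$ on his turn number $C_1+uw$, where the count includes his claims. We have
$$C_1+uw\le C_1+(u-1)n/2+w=T+w .$$
Since he moves first, he wins the race.

Suppose the player is White. She is eager and $n$ is even, so $w\ge n/2$. Also $f(X)=0$. By claims 5(b) and 9, Red needs at least
$$C_1+u(w+1)\ge T+w+u>T+w$$
turns. White captures $\omega$ before that. □

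### 4.7. The Results

Claims 3, 10 and 8 together prove the main theorem.

**Theorem 11.** *For every alternating multitape Turing machine $M$ there is a constant $C$ with the following property. Given an instance $(x,t)$ and a size $k\ge C\sqrt t$, one can compute in time polynomial in $k$ a full configuration of size $k$, with Red to move, such that:*

* *if $M$ accepts $x$, Red can force ending with all but at most $Ck\sqrt t$ cells;*
* *otherwise White can force ending with all but at most $Ck\sqrt t$ cells.*

*In particular, $k=\lceil C\sqrt t/\varepsilon\rceil$ gives an $\varepsilon$-landslide with $O(t/\varepsilon^2)$ cells.*

From now on fix $0<\varepsilon<1/2$. In Schaefer's game, the players alternately take the variables of a positive CNF formula, and Red wins if he takes a variable from every clause.

**Corollary 12.** *Schaefer's game on a positive 4-CNF formula with $m$ clauses and $O(m)$ variables reduces in polynomial time to a full $\varepsilon$-landslide with $O(m\log m)$ cells.*

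*Proof.* An alternating machine guesses the sequence of variable names, which has $O(m\log m)$ bits. Red wins if the first invalid or repeated name is White's, or if there is none and every clause contains one of his names. A constant number of further quantifiers checks this in time $O(m\log m)$. Apply theorem 11. □

The **Satisfiability Hypothesis** of Stearns and Hunt [13] states that there is no $\delta>0$ for which 3-SAT with $m$ clauses is decidable in time $2^{O(m^{1-\delta})}$. It assumes less than the Exponential Time Hypothesis, which we do not use. See [10] for a recent discussion of both.

**Corollary 13.** *Let $g$ be nondecreasing. Suppose that an algorithm names the winner of every full $\varepsilon$-landslide with $N$ cells in time $2^{g(N)}$. Then, up to polynomial factors, every language in alternating linear time is decidable in time $2^{g(O(|x|))}$, and 3-SAT is decidable in time $2^{g(O(m\log m))}$. In particular:*

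(a) *under the Satisfiability Hypothesis, no such algorithm runs in time $2^{O(k^{2-\delta})}$ for any $\delta>0$;*

(b) *none runs in time $2^{o(k^2)}$, unless every language in alternating linear time is decidable in time $2^{o(|x|)}$.*

*Proof.* Apply theorem 11. For 3-SAT, the machine guesses an assignment, chooses a clause universally, and looks up its three variables. This takes time $O(m\log m)$. □

Finally, the size of the board is nearly optimal.

**Corollary 14.** *Suppose that for every $M$ there is a reduction, running in time polynomial in $t$, from acceptance of instances $(x,t)$ to $WGTC$ on boards with $o(t/\log t)$ cells. Then* P = PSPACE.

*Proof.* Apply the reduction to the machine of claim 4, with $t=O(N\log N)$. It replaces a configuration with $N$ cells by an equivalent one with $o(N)$ cells. Repeating this until the board has constant size decides $WGTC$ in polynomial time. But $WGTC$ is PSPACE-hard, by [1], or by theorem 11 and the equality of PSPACE with alternating polynomial time [3]. □

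## 5. Conclusion

### 5.1. Paying in Moves Instead of Cells

In [1], each forcing move is backed by a territory of its own, which must outweigh all the clause territories together. Nesting such territories produces the eighth power. In our course an inconsistency costs Red only a constant number of moves, and the clock turns any delay into the loss of almost the whole board. One pair of prizes therefore serves every gadget. No signals cross on the board, since crossings are removed from the formula before any stones are placed.

### 5.2. What the Result Implies

Many planar problems with $N$ elements can be solved in time $2^{O(\sqrt N)}$ by cutting along separators [9]. Under the Satisfiability Hypothesis there is no such saving for Tumbleweed, even for estimating Red's final share of the board to within 49 percentage points.

Without any hypothesis, corollary 13 and claim 4 with padding show that two exponents coincide. One is the infimum of the $\gamma$ for which $WGTC$ is decidable in time $2^{O(N^\gamma)}$. The other is the infimum of the $\gamma$ for which all of alternating linear time is decidable in time $2^{O(|x|^\gamma)}$. Since our boards are full, none of this difficulty comes from long lines of sight.

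### 5.3. The Last Logarithm?

A board with $N$ cells can simulate alternating time $\Omega(N)$, and can be simulated in alternating time $O(N\log N)$. The extra factor is the cost of naming a cell at every move. We do not know whether it can be removed. If it can, $WGTC$ is complete for alternating linear time under polynomial-time reductions of linear size.
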